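# Faces and diameters of fractional stable matching polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abeledo and Rothblum characterized the extreme points of the fractional stable matching polytope by an odd cycle condition. We determine the dimension of every face: it is the number of bipartite components of a graph defined by any relative interior point of the face. We then show that, for strict preferences on a simple graph with $n$ vertices and any linear objective, every extreme point is joined to every optimal one by a monotone path of at most $\lfloor n/2\rfloor$ edges of the polytope. This bound is best possible for each $n\ge 6$. The face formula and the upper bound are proved for substitutable, size monotone choice functions. In that setting the polytope is the convex hull of the stable half-matchings, and their common size replaces $n/2$.

## 1. Introduction

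In a *stable matching problem* the agents are the vertices of a simple graph, and each agent ranks its incident edges strictly. A matching is *stable* if every edge outside it has an end that prefers its present partner. Gale and Shapley [15] showed that a stable matching always exists in a bipartite graph and may fail to exist otherwise. Irving [16] gave a polynomial algorithm for general graphs. In a broader model an agent may keep several edges, which it selects by a substitutable and size monotone *choice function*. This model covers quotas and matroid constraints. It was studied by Alkan [3] and Fleiner [13] on bipartite graphs, and by Fleiner [14] and Karzanov [17] on general graphs.

The polyhedral theory began with the linear description of bipartite stable matchings by Vande Vate [23] and Rothblum [20]. On a general graph the same inequalities define the *fractional stable matching polytope*. Abeledo and Rothblum [2] proved that a point of this polytope is extreme exactly when it is half-integral and each fractional component of an associated graph has an odd cycle. Later, Teo and Sethuraman [22] added inequalities that detect whether a stable matching exists, and Chen et al. [8] determined when the polytope is integral.

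For bipartite graphs the higher faces are well understood. Ratier [19] described adjacency, and Eirinakis et al. [10] bounded the diameter by $\lfloor n/4\rfloor$, where $n$ is the total number of agents. Aprile et al. [4] showed that the polytope is affinely an order polytope. Faenza and Zhang [11] carried this representation over to choice functions, and Barbato and Lancini [5] used the resulting description of the faces to prove box-total dual integrality. We know of no corresponding description of the faces for nonbipartite graphs. A half-integral polytope of dimension $d$ has diameter at most $3d/2$ by Del Pia and Michini [9], and monotone diameter at most $3d$ by Black [7]. Here, however, $d$ can be quadratic in $n$.

Our purpose is to extend the theorem of Abeledo and Rothblum from extreme points to all faces, and from preference lists to substitutable, size monotone choice functions. For choice functions we define the polytope as the convex hull of the stable half-matchings, which agrees with [2] in the case of lists. To each point $x$ we attach a graph $\Gamma(x)$. The dimension of the smallest face containing $x$ is the number of bipartite components of $\Gamma(x)$, and this face contains a stable matching exactly when $\Gamma(x)$ is bipartite. The characterization in [2] is the case of lists and dimension zero.

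We also determine how far apart two extreme points can be. All points of the polytope have the same coordinate sum $\nu$. We prove that any optimal extreme point can be reached from any extreme point in at most $\lfloor\nu\rfloor$ steps, none of which worsens the objective. For lists and $n\ge6$, the largest possible diameter is exactly $\lfloor n/2\rfloor$, about twice the bipartite bound.

Section 2 contains definitions and known results. Section 3 represents the polytope by constraints on pairs of variables. Its tools come from earlier work: the nonexpansive fixed point map and the link with 2-satisfiability from Feder [12], the lattice properties from [3, 13], and the decomposition into level sets from [1, 22]. Section 4 proves the face formula. Section 5 constructs short monotone paths in linear relaxations of 2-satisfiability problems, extending a diameter bound of Michini and Sassano [18]. Section 6 derives the bound $\lfloor \nu\rfloor$ and shows that it is attained.

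## 2. Preliminaries and background

Throughout, $G=(V,E)$ is a finite simple graph, and $\delta(v)$ is the set of edges at $v$. We write $\chi^A$ for the incidence vector of $A$, $A+h$ for $A\cup\{h\}$, and $x(S)$ for $\sum_{e\in S}x_e$. *Almost all $t$* means all but finitely many $t\in(0,1)$.

For a point $x$ of a polytope, $F(x)$ denotes the smallest face containing $x$. A vector $\xi$ is parallel to $F(x)$ if and only if both points $x\pm\varepsilon\xi$ lie in the polytope for small $\varepsilon>0$. A *step* is a move between adjacent extreme points. A path of steps is *$c$-monotone* if no step decreases the linear function $c$. The *diameter* is the largest distance, counted in steps, between two extreme points.

A *profile* $P$ assigns to each vertex $v$ a strict order $>_v$ on $\delta(v)$. The polytope $FSM(G;P)$ consists of the vectors $x\ge0$ with $x(\delta(v))\le1$ for each $v\in V$ and

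$$x(\{f: f>_u e\})+x(\{f: f>_v e\})+x_e\ge1\quad\text{for each } e=\{u,v\}\in E. \tag{1}$$

Let $T(x)$ be the set of edges for which each of the first two terms in (1) is less than 1. This is an equivalent form of the definition in [2].

**Theorem 2.1** (Abeledo and Rothblum [2]). *A point $x\in FSM(G;P)$ is extreme if and only if it is half-integral and, in the subgraph spanned by $T(x)$, every component having an edge of value $1/2$ contains an odd cycle.*

We turn to choice functions. A *half-edge* is a pair $h=(v,e)$ with $v\in e$. The other half of $e$ is denoted $\bar h$, and we put $x_h=x_e$ and $\bar A=\{\bar h:h\in A\}$. Let $H$ be the set of half-edges, and identify the set $H_v$ of half-edges at $v$ with $\delta(v)$. Each vertex $v$ chooses a subset $C_v(A)\subseteq A$ from every $A\subseteq H_v$. For $A\subseteq H$ put $C(A)=\bigcup_vC_v(A\cap H_v)$ and $R(A)=A\setminus C(A)$. We always assume *substitutability* and *size monotonicity*:

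$$R(A)\subseteq R(B)\quad\text{and}\quad |C(A)\cap H_v|\le|C(B)\cap H_v|\quad\text{for } A\subseteq B,\ v\in V. \tag{2}$$

Two standard consequences are

$$C(B)\subseteq A\subseteq B\ \text{ implies }\ C(A)=C(B), \tag{3}$$

$$C(A\cup B)=C(C(A)\cup B). \tag{4}$$

In (3), substitutability gives $C(B)\subseteq C(A)$ and size monotonicity gives equality. Then (4) follows from $C(A\cup B)\subseteq C(A)\cup B\subseteq A\cup B$.

Say that $A$ *rejects* $h$ if $h\notin C(A+h)$. By (4), $A$ and $C(A)$ reject the same half-edges. By (2), a superset of $A$ rejects whatever $A$ rejects. If $C(M)=M\subseteq A$, then (2) and (3) give

$$C(A)=M\quad\text{if and only if}\quad M\text{ rejects every member of }A\setminus M. \tag{5}$$

A set $M\subseteq H$ is a *stable selection* if $C(M)=M$, $C(\bar M)=\bar M$, and for each $h\notin M$, either $M$ rejects $h$ or $\bar M$ rejects $\bar h$. These sets are the stable matchings of the bipartite double cover of $G$. The vector $x^M$ with $x^M_h=|M\cap\{h,\bar h\}|/2$ is a *stable half-matching*. It is integral exactly when $M=\bar M$, and the integral ones are the *stable matchings* of $G$.

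Let $FSM(G;C)$ and $SM(G;C)$ be the convex hulls of the stable half-matchings and of the stable matchings, respectively. If each vertex chooses its best available edge under $P$, then $FSM(G;C)=FSM(G;P)$, as the proof of [2, Theorem 3.3] shows.

We use the following classical fact.

**Theorem 2.2** (Birkhoff [6], Stanley [21]). *Let $\mathcal K$ be a nonempty family of subsets of a finite set $U$, closed under union and intersection. The convex hull of its incidence vectors is defined within $[0,1]^U$ by constraints of the forms $\xi_i=0$, $\xi_i=1$ and $\xi_i\le\xi_j$. A vector $\xi\in[0,1]^U$ lies in this hull if and only if $\{i:\xi_i>t\}\in\mathcal K$ for almost all $t$.*

A *sign polytope* is a nonempty set $W$ defined within $[-1,1]^J$ by equations $w_i=\pm1$ and *sign constraints* $\pm w_i\pm w_j\ge0$, where $i=j$ is allowed. Up to a change of coordinates, these are the linear relaxations of 2-satisfiability problems.

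Given $w\in W$, form a graph on $\{i:|w_i|<1\}$ by joining the two indices of each sign constraint that is tight at $w$. Its components are the *parts* of $w$. A tight sign constraint has $|w_i|=|w_j|$. On a part $K$ the tight constraints, read as equations, either have only the zero solution or have as solutions the multiples of a $\pm1$ vector $\sigma^K$. In the second case $K$ is *free*. Solving all the tight constraints gives the next lemma.

**Lemma 2.3.** *The face $F(w)$ consists of the points of $W$ that agree with $w$ where $|w_i|=1$, vanish on the parts that are not free, and are multiples of $\sigma^K$ on each free part $K$. Its dimension is the number of free parts. A part on which $w$ is nonzero is free, so all extreme points lie in $\{0,\pm1\}^J$.*

## 3. Stable matchings and sign constraints

For $A\subseteq H$ define

$$g(A)=\{h:\bar h\notin R(A)\},\qquad \mathcal L=\{A\subseteq H: g(g(A))=A\}.$$

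By (2), adding an element to $A$ removes nothing from $R(A)$ and adds at most one element to it. Thus $g$ reverses inclusion and is *nonexpansive*: $|g(A)\triangle g(B)|\le|A\triangle B|$. The first lemma collects facts that are known in essence [3, 12, 13]. We prove them in the form needed here.

**Lemma 3.1.**

(a) *The family $\mathcal L$ is nonempty and closed under union and intersection. The map $g$ permutes $\mathcal L$, preserves $|A\triangle B|$ on $\mathcal L$, and exchanges unions with intersections there.*

(b) *If $A\in\mathcal L$, then $C(A)=\{h\in A:\bar h\in g(A)\}$ and $C(g(A))=\overline{C(A)}$. The stable selections are the sets $C(A)$ with $A\in\mathcal L$. For a stable matching one can take $A=g(A)$.*

(c) *For each $v$, the number $|C(A)\cap H_v|$ is the same for all $A\in\mathcal L$.*

**Proof.** (a) The map $f=g\circ g$ preserves inclusion, so iterating it from $\emptyset$ leads to a fixed point. For $A,B\in\mathcal L$ we have $f(A\cup B)\supseteq A\cup B$, while nonexpansiveness gives $|f(A\cup B)\setminus A|\le|B\setminus A|$. Hence $A\cup B\in\mathcal L$. Intersections are treated symmetrically. The other assertions hold because $g$ is a nonexpansive, order-reversing involution of $\mathcal L$.

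(b) The first formula restates the definition of $g$. Applied to $g(A)$, it gives the second. If $h\notin C(A)$, then either $h\in R(A)$, or $h\notin A=g(g(A))$ and so $\bar h\in R(g(A))$. By (3) and (5), $C(A)$ is a stable selection.

Conversely, let $M$ be a stable selection. Partition $H\setminus M$ into $X$ and $Y$ so that $M$ rejects the members of $X$ and $\bar M$ rejects those of $\bar Y$. Put $A=M\cup X$ and $B=\bar M\cup\bar Y$. By (5), $R(A)=X$ and $R(B)=\bar Y$. So $g(A)=B$, $g(B)=A$ and $C(A)=M$. If $M=\bar M$, let $X$ contain exactly one rejected half of each edge outside the matching. Then $A=B$.

(c) If $A\subseteq B$ belong to $\mathcal L$, then (a) gives $|R(B)|-|R(A)|=|B|-|A|$. Thus $|C(A)|=|C(B)|$, and (2) forces equality at every vertex. Two arbitrary members of $\mathcal L$ can be compared with their union. □

It follows that $x(\delta(v))$ is constant on $FSM(G;C)$. We denote the constant value of $x(E)$ by $\nu$. Every stable selection has $2\nu$ elements.

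Let $Q$ be the convex hull of the vectors $(\chi^A+\chi^{g(A)})/2$ with $A\in\mathcal L$. For $z\in\mathbb R^H$ and an edge $e$ with halves $h,\bar h$, write

$$\pi(z)_e=z_h+z_{\bar h}-1,\qquad y_h=1-z_{\bar h},\qquad A_t=\{h:z_h>t\}.$$

Since $\chi^{C(A)}_h=\chi^A_h+\chi^{g(A)}_{\bar h}-1$, the map $\pi$ sends $(\chi^A+\chi^{g(A)})/2$ to $x^{C(A)}$. Hence $\pi(Q)=FSM(G;C)$. A point $z\in Q$ with $\pi(z)=x$ is a *lift* of $x$. It satisfies $z_h-y_h=x_h$.

**Lemma 3.2.** *A vector $z\in[0,1]^H$ lies in $Q$ if and only if*

$$R(A_t)=\{h:y_h>t\}\quad\text{for almost all }t. \tag{6}$$

*In this case $A_t\in\mathcal L$ and $g(A_t)=A_{1-t}$ for almost all $t$. Further, for every $J\subseteq H$, the image of $Q$ under $z\mapsto(2z_h-1)_{h\in J}$ is a sign polytope.*

**Proof.** Regard the pairs $(A,H\setminus g(A))$, $A\in\mathcal L$, as subsets of two copies of $H$. By Lemma 3.1(a) they form a family $\mathcal K$ as in Theorem 2.2.

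We claim that $z\in Q$ exactly when $(z,1-z)$ lies in the convex hull of $\mathcal K$. If $z=(\chi^A+\chi^{g(A)})/2$, then $(z,1-z)$ is the midpoint of the pairs defined by $A$ and $g(A)$. Conversely, a convex representation of $(z,1-z)$ gives $z=\sum\lambda_A\chi^A=\sum\lambda_A\chi^{g(A)}$, so $z\in Q$.

By Theorem 2.2, $z\in Q$ if and only if $A_t\in\mathcal L$ and $g(A_t)=A_{1-t}$ for almost all $t$. The second condition implies the first, and it is equivalent to (6).

The claim also holds, with the same proof, after all vectors and sets are restricted to $J$. Under $w=2z-1$, the constraints of Theorem 2.2 on $(z,1-z)$ become sign constraints and equations $w_h=\pm1$. □

Let $z$ be a lift of $x$. By (6), for almost all $t$ we have a stable selection

$$M(t)=C(A_t)=\{h:y_h<t<z_h\}. \tag{7}$$

We call $M(\cdot)$ the *schedule* of $x$. The sets $A_t$ decrease with $t$, and $M(t)$ rejects the same half-edges as $A_t$. So there is a number $\rho_h\in[0,1]$ such that, for almost all $t$, $M(t)$ rejects $h$ exactly when $t<\rho_h$. By (6) and (7), $y_h\le\rho_h$, with equality if $x_h>0$. Therefore

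$$\rho_h+\rho_{\bar h}+x_h\ge1. \tag{8}$$

An edge and its halves are *tight* at $x$ if (8) is an equality, and *slack* otherwise. Edges of positive value are tight, and on tight half-edges $y_h=\rho_h$ and $z_h=\rho_h+x_h$.

For preference lists, a vertex holds its edges in decreasing order of preference, each edge $e$ for time $x_e$. Hence $\rho_{(v,e)}=x(\{f:f>_ve\})$, and (8) is the inequality (1).

**Lemma 3.3.** *The schedule, for almost all $t$, and the vector $\rho$ depend only on $x$. A vector $z\in\mathbb R^H$ is a lift of $x$ if and only if $\pi(z)=x$ and $y\le\rho$.*

**Proof.** Let $z,z'$ be lifts and $S=\{h:x_h>0\}$. By (3), $M(t)=C(A_t\cap S)$, and likewise for $z'$. Suppose that $y$ and $y'$ differ on $S$. Let $t_0$ be the least value of $\min\{y_h,y'_h\}$ over the $h\in S$ with $y_h\ne y'_h$. For each such $h$, both $z_h$ and $z'_h$ exceed $t_0$. So, for $t$ slightly above $t_0$, we have $A_t\cap S=A'_t\cap S$ and hence $M(t)=M'(t)$. But by (7), a half-edge attaining $t_0$ belongs to exactly one of these two sets. This contradiction proves the first assertion.

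We have seen that every lift has $y\le\rho$. Conversely, let $\pi(z)=x$ and $y\le\rho$. On tight half-edges this forces $y_h=\rho_h$. On slack ones, $z_h=y_h\in[1-\rho_{\bar h},\rho_h]$. Thus $z\in[0,1]^H$, and for almost all $t$ the set $A_t$ is the disjoint union of $M(t)$ and $\{h:y_h>t\}$. The selection $M(t)$ rejects every member of the latter set, so (5) gives (6). □

From now on, in connection with a stable matching problem, $J$ is the set of half-edges $h$ such that $x_h>0$ for some $x\in FSM(G;C)$.

**Theorem 3.4.** *Let $W$ be the sign polytope obtained from $Q$ and $J$ in Lemma 3.2. The equations $x_h=(w_h+w_{\bar h})/2$ for $h\in J$, and $x_h=0$ otherwise, define an affine bijection from $W$ onto $FSM(G;C)$. The stable matchings correspond to the $\pm1$ vectors of $W$.*

**Proof.** The map is onto because $\pi(Q)=FSM(G;C)$. For injectivity it suffices to show that each $h\in J$ is tight at every $x$, since then $z_h=\rho_h+x_h$.

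Suppose an edge with halves in $J$ is slack at $x$, and take a lift of $x$. One half $h$ of this edge has $z_h=y_h<\rho_h$. For a suitable $t\in(y_h,\rho_h)$, the set $B=A_t\in\mathcal L$ omits $h$ and rejects $h$. Hence $\bar h\in g(B)$ and $g(B+h)=g(B)\setminus\{\bar h\}$. As $h\in J$, Lemma 3.1(b) provides $A\in\mathcal L$ with $h\in A$ and $\bar h\in g(A)$. Then

$$|g(A)\triangle g(B+h)|=|A\triangle B|+1>|A\triangle(B+h)|,$$

contrary to nonexpansiveness.

A stable matching has a 0–1 lift by Lemma 3.1(b). Conversely, a $\pm1$ vector of $W$ is extreme and has an integral image. That image is a stable half-matching, and hence a stable matching. □

## 4. Faces of the fractional stable matching polytope

Fix $x\in FSM(G;C)$. For $v\in V$ and $t\in(0,1)$, let

$$N=N(v,t)=\{h\in H_v: h\text{ is tight, and }\rho_h=t\text{ or }\rho_h+x_h=t\}.$$

Let $M_-$ and $M_+$ be the subsets of $H_v$ held in the schedule just before and just after $t$. They have equal size by Lemma 3.1(c), and $M_-\triangle M_+\subseteq N$. Call $K\subseteq N$ *admissible* if

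$$R(M_+\cup K)=K\setminus M_-.$$

In words, offering $K$ in addition to $M_+$ undoes the change at time $t$ on $K$ and nowhere else. Say that $K$ *splits* if both $K$ and $N\setminus K$ are admissible.

**Lemma 4.1.** *There is a partition of $N$ such that the sets that split are exactly the unions of its classes.*

**Proof.** For any lift, $M_-\subseteq M_+\cup N\subseteq\{h\in H_v:z_h\ge t\}$. So $C(M_+\cup N)=M_-$ by (3), and the sets $\emptyset$ and $N$ split. Size monotonicity now gives

$$|R(M_+\cup X)|=|X\setminus M_+|\quad\text{for every }X\subseteq N. \tag{9}$$

Let $K$ and $L$ split. They divide $N$ into four cells, each an intersection of two admissible sets. By substitutability, $R(M_+\cup X)\subseteq X\setminus M_-$ for each cell $X$. By (9), the sizes of the left sides add up to $|N\setminus M_+|=|N\setminus M_-|$, as do those of the right sides. Hence every cell is admissible.

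For a union $Y$ of cells, substitutability gives $R(M_+\cup Y)\supseteq Y\setminus M_-$, and (9) shows that the two sides have equal size. Thus the sets that split are closed under union and complement. □

We can now define $\Gamma(x)$. Its *nodes* are the triples $(v,t,K)$, where $K$ is a class of the partition of $N(v,t)$. We call $t$ the *level* of the node. Each tight half-edge $h$ with $0<\rho_h<1$ gives a *link*. It joins the node of level $\rho_h$ containing $h$ to the node of level $1-\rho_h=\rho_{\bar h}+x_h$ containing $\bar h$. Let $\beta(x)$ be the number of bipartite components of $\Gamma(x)$.

**Theorem 4.2.** *Let the choice functions satisfy (2), and let $x\in FSM(G;C)$. Then*

(a) $\dim F(x)=\beta(x)$;

(b) *$F(x)$ contains a stable matching if and only if $\Gamma(x)$ is bipartite.*

**Proof.** Let $k$ be the number of slack edges. By Lemma 3.3, the lifts of $x$ form a box of dimension $k$. Choose $z$ in its relative interior so that, for each slack $h$, the value $y_h=z_h$ differs from the $y$- and $z$-values of all other half-edges.

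The preimage of $F(x)$ in $Q$ is a face, and its relative interior contains some lift of $x$. By the choice of $z$, that lift lies in $F(z)$. So the preimage is $F(z)$, and

$$\dim F(z)=\dim F(x)+k. \tag{10}$$

Define a graph $\Gamma'$ in the same way as $\Gamma(x)$, but using all half-edges, with $y_h$ and $z_h$ in place of $\rho_h$ and $\rho_h+x_h$. It consists of $\Gamma(x)$ and, for each slack edge, a component with two nodes and two parallel links.

We determine the vectors $\zeta$ parallel to $F(z)$. Such a vector vanishes wherever $z_h\in\{0,1\}$, so assume this. The corresponding change of $y$ is $\eta$, where $\eta_h=-\zeta_{\bar h}$. Condition (6) can be checked at each vertex $v$ separately. For $z\pm\varepsilon\zeta$ with $\varepsilon$ small, it can fail only at thresholds near a value $t\in(0,1)$ taken by $y$ or $z$ on $H_v$.

Fix such $v$ and $t$, and define the following subsets of $H_v$:

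$$B=\{h:z_h>t\},\quad I=\{h:z_h=t\},\quad O=\{h:y_h=t\},\quad N=I\cup O.$$

Then $C(B)=M_+$, $O=N\setminus M_-$ and $N\setminus I\subseteq B$. For real $s$ put $I_s=\{h\in I:\zeta_h>s\}$ and $O_s=\{h\in O:\eta_h>s\}$. Apply (6) to $z+\varepsilon\zeta$ at $t+\varepsilon s$ and to $z-\varepsilon\zeta$ at $t-\varepsilon s$. It requires, for all but finitely many $s$, that

$$R(B\cup I_s)=R(B)\cup O_s,\qquad R(B\cup(I\setminus I_s))=R(B)\cup(O\setminus O_s). \tag{11}$$

Let $h\in I\cap O$, so that $h\notin B$. The first equation shows that $h\in O_s$ implies $h\in I_s$, and the second shows the converse. Thus (11) forces $\zeta$ on $I$ and $\eta$ on $O$ to be restrictions of a single function $\varphi$ on $N$.

For $K\subseteq N$, the set $B\cup K$ is the disjoint union of $R(B)$ and $M_+\cup K$. By (4), $R(B\cup K)$ is therefore the disjoint union of $R(B)$ and $R(M_+\cup K)$. So, given $\varphi$, the equations (11) say exactly that $\{h\in N:\varphi(h)>s\}$ splits. By Lemma 4.1, they hold for all but finitely many $s$ if and only if $\varphi$ is constant on each class.

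Consequently, the vectors parallel to $F(z)$ correspond linearly and bijectively to the functions $\varphi$ on the nodes of $\Gamma'$ that take opposite values at the two ends of each link. The link condition is the identity $\eta_h+\zeta_{\bar h}=0$. Such a function vanishes on each component with an odd cycle, and has one free parameter on each bipartite component. Hence $\dim F(z)=\beta(x)+k$, and (10) proves (a).

Suppose that $\Gamma(x)$ is bipartite. Then $\varphi$ can be chosen nowhere zero, and for small $\varepsilon$ the point $z'=z+\varepsilon\zeta\in F(z)$ has no coordinate equal to $1/2$. Its level sets $A'_t$ equal a single set $A$ for $t$ near $1/2$, and $g(A)=A$ by Lemma 3.2. The formula

$$z'=\int_0^1\tfrac12\big(\chi^{A'_t}+\chi^{g(A'_t)}\big)\,dt$$

writes $z'$ as a convex combination of points of $Q$ in which $\chi^A$ has positive weight. So $\chi^A\in F(z)$, and $\pi(\chi^A)$ is a stable matching in $F(x)$.

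Conversely, a stable matching in $F(x)$ has a 0–1 lift $z^*\in F(z)$. The vector $z^*-z$ is nonzero on every fractional coordinate of $z$. Its function $\varphi$ is therefore nowhere zero, and the signs of $\varphi$ give a bipartition. □

The cases of dimension zero and one are as follows.

**Corollary 4.3.** *A point $x\in FSM(G;C)$ is extreme if and only if every component of $\Gamma(x)$ contains an odd cycle. Distinct extreme points $p,q$ are adjacent if and only if $\Gamma((p+q)/2)$ has exactly one bipartite component.*

For preference lists, with or without quotas, the nodes are simply the pairs $(v,t)$ with $N(v,t)\ne\emptyset$.

**Lemma 4.4.** *Suppose that $v$ chooses its $b$ best available edges under a strict order, or all of them if fewer are available. Then each nonempty $N(v,t)$ has a single class.*

**Proof.** Let $K$ be nonempty and admissible. No member of $N$ lies in both $M_-$ and $M_+$, so (9) gives $|K\setminus M_+|=|K\setminus M_-|>0$. Each $h\in K\setminus M_+$ has $\rho_h\le t$ and so is not rejected by $M_+$. By (9), it displaces the worst member $f$ of $M_+$. Hence $f\in R(M_+\cup K)\subseteq K$. Any two nonempty admissible sets therefore intersect. □

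We can now recover Theorem 2.1. A component of $\Gamma(x)$ with a node of level $t\ne1/2$ alternates between the levels $t$ and $1-t$, and so is bipartite. For half-integral $x\in FSM(G;P)$, the graph $\Gamma(x)$ is the subgraph spanned by $T(x)$, with the isolated edges of value 1 and their ends removed and the edges of value 0 doubled.

For general choice functions, the division into classes cannot be omitted.

**Example 1.** Take a triangle and a 4-cycle in which every agent prefers its successor to its predecessor. Identify one vertex of each, and let the merged agent choose its best available edge from each cycle. The vector with all coordinates $1/2$ has connected support containing an odd cycle. It is not extreme, since it is the midpoint of two stable half-matchings that use the two perfect matchings of the 4-cycle. In $\Gamma(x)$ the merged agent gives two nodes, and the 4-cycle is a separate component.

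A single graph also decides whether the whole polytope is integral. For lists, a criterion of this kind is due to Chen et al. [8].

**Corollary 4.5.** *Let $A^\circ$ be the largest member of $\mathcal L$, and let $x^\circ=x^{C(A^\circ)}$. Then $FSM(G;C)=SM(G;C)$ if and only if $\Gamma(x^\circ)$ is bipartite.*

**Proof.** Necessity follows from Theorem 4.2(b). For sufficiency, let $w^\circ\in W$ correspond to $x^\circ$. Since $g(A^\circ)$ is the smallest member of $\mathcal L$, each nonzero coordinate of $w^\circ$ is $\pm1$ and is constant on $W$. By Theorem 4.2(b), $F(w^\circ)$ contains a $\pm1$ vector $w^*$. All sign constraints among the zero coordinates of $w^\circ$ are tight at $w^\circ$, and hence at $w^*$. The restrictions of $w^*$ then show that every part of every point of $W$ is free. By Lemma 2.3, all extreme points are $\pm1$ vectors. □

## 5. Monotone paths in sign polytopes

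In this section $W$ is an arbitrary sign polytope. We first treat paths that start at the origin. These lie in an edge relaxation of the independent set problem, possibly with loops. The diameter of that relaxation was studied in [18].

Suppose that $0$ and $r$ are extreme points of $W$. The *blocks* $K_1,\dots,K_k$ of $r$ are the components into which the sign constraints tight at $r$ divide the support of $r$. Let $r^i$ agree with $r$ on $K_i$ and vanish elsewhere.

**Lemma 5.1.** *If $c(r^i)\ge0$ for each $i$, then there is a $c$-monotone path from $0$ to $r$ with at most $k$ steps.*

**Proof.** The free parts of $r/2$ are exactly the blocks, because its other parts are parts of the extreme point $r$. By Lemma 2.3, $F(r/2)$ consists of the points $\sum\lambda_ir^i$ in $W$. A sign constraint that is not tight at $r$ takes the form $\lambda_i+\lambda_j\ge0$, possibly with $i=j$. So the face is

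$$\{\lambda\in[-1,1]^k:\lambda_i+\lambda_j\ge0\text{ for each edge }ij\text{ of }\Delta\}$$

for some graph $\Delta$ with loops allowed. We must move from $0$ to the all-ones vector, and the coordinates have nonnegative weights $c(r^i)$. The face is a product over the components of $\Delta$, so we may assume that $\Delta$ is connected. Since $0$ is extreme, $\Delta$ has an odd cycle, where a loop counts as one. Let $\Omega$ be a shortest odd cycle.

Raise the coordinates outside $\Omega$ from 0 to 1, one at a time, in order of decreasing distance from $\Omega$. The set of zero coordinates stays connected and contains $\Omega$. So each point reached is extreme, and the midpoint of each move has exactly one free part. These moves are therefore monotone steps. If $\Omega$ is a loop, raising its coordinate completes the path.

Otherwise $\Delta$ has no loops, and $\Omega$ is a chordless cycle of length $2l+1$. Averaging over the rotations of an independent $l$-subset of $\Omega$ gives such a subset $X$ with at most half the weight of $\Omega$. Move to $-1$ on $X$ and $+1$ on $\Omega\setminus X$. The new point is feasible and extreme, and $c$ does not decrease. At the midpoint, the $2l$ edges of $\Omega$ that meet $X$ are tight and connect $\Omega$, so this move is a step.

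Finally, raise the coordinates in $X$ from $-1$ to $1$, one per step. The cycle has used $l+1\le|\Omega|$ steps. □

Now let $p,q$ be any extreme points of $W$, let $m=(p+q)/2$, and let $F=F(m)$. Lemma 2.3 gives coordinates $u_K$ on $F$, one for each free part $K$ of $m$, such that a point of $F$ equals $u_K\sigma^K$ on $K$. Choose the sign of $\sigma^K$ so that $(u_K(p),u_K(q))$ is one of

$$(1,0),\qquad(0,1),\qquad(1,-1),\qquad(0,0).$$

Let $\mathcal A,\mathcal B,\mathcal D,\mathcal Z$ be the sets of free parts of these four types, in this order. Call $d\in\mathcal D$ *enclosed* if $-u_b\le u_d\le u_a$ holds throughout $F$ for some $a\in\mathcal A$ and $b\in\mathcal B$. Let $\mathcal D'$ be the set of parts in $\mathcal D$ that are not enclosed. The next theorem shows that enclosed parts cost no steps, which is essential for the sharp bound in Section 6.

**Theorem 5.2.** *If $q$ maximizes the linear function $c$ on $W$, then there is a $c$-monotone path from $p$ to $q$ with at most $|\mathcal A|+|\mathcal B|+|\mathcal D'|\le\dim F$ steps.*

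**Proof.** In the coordinates $u$, the face $F$ is defined by $-1\le u\le1$ and the sign constraints that are not tight at $m$. A constraint involving an index with $|m_i|=1$ has a term equal to 1 throughout $F$ and can be dropped. Each remaining constraint has one term equal to $1/2$ at $m$, and its other term equals $1/2$ or $0$ there. It also holds at $p$ and $q$. It therefore has one of the forms

$$u_i+u_j\ge0,\qquad u_i\pm u_k\ge0,\qquad u_d\le u_a,\qquad -u_b\le u_d, \tag{12}$$

where $i,j\in\mathcal A\cup\mathcal B$ (possibly $i=j$), $k\in\mathcal Z$, $a\in\mathcal A$, $b\in\mathcal B$ and $d\in\mathcal D$. Add to the system all inequalities of the last two forms that are valid on $F$.

By (12), a small increase of any one coordinate in $\mathcal A\cup\mathcal D$ is feasible at $q$. Since $q$ is optimal, the coefficients of $c$ on $\mathcal A\cup\mathcal D$ are nonpositive.

Let $\mathcal D_0\subseteq\mathcal D'$ consist of the parts in $\mathcal D$ that occur in no inequality (12). Then $F=F'\times[-1,1]^{\mathcal D_0}$ for a sign polytope $F'$. Starting at $p$, lower the coordinates in $\mathcal D_0$ to $-1$ in $|\mathcal D_0|$ monotone steps. It remains to work in $F'$, where we keep the names $p$ and $q$.

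The origin is an extreme point of $F'$. To see this, read all the inequalities (12) as equations. Those within $\mathcal B\cup\mathcal Z$ force these coordinates to vanish, because $p$ is extreme. Those within $\mathcal A\cup\mathcal Z$ do the same for $\mathcal A$, because $q$ is extreme. Each coordinate in $\mathcal D\setminus\mathcal D_0$ is tied to one in $\mathcal A\cup\mathcal B$, so it vanishes too.

The point $p$ equals 1 on its support $\mathcal A\cup(\mathcal D\setminus\mathcal D_0)$, so $c(p^i)\le0$ for each block of $p$. Apply Lemma 5.1 to $p$ and $-c$ and reverse the path. This gives a $c$-monotone path from $p$ to $0$. For each block of $q$, the point $q-\varepsilon q^i$ lies in $F'$, so $c(q^i)\ge0$. Lemma 5.1 then continues the path from $0$ to $q$.

The blocks of $p$ are connected by the inequalities $u_d\le u_a$, and those of $q$ by the inequalities $-u_b\le u_d$. At most $|\mathcal A|+|\mathcal B|$ of these blocks meet $\mathcal A\cup\mathcal B$. Every other block is a singleton $\{d\}$ with $d\in\mathcal D'\setminus\mathcal D_0$. Such a singleton cannot be a block of both $p$ and $q$, as $d$ would then lie in $\mathcal D_0$. Adding the first $|\mathcal D_0|$ steps gives the bound. □

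Under $w=1-2x$, the polytope $\{x\in[0,1]^n:x_i+x_j\le1\text{ for all edges }ij\}$ of a graph becomes a sign polytope. So Theorem 5.2 contains the bound $n$ of Michini and Sassano [18] on its diameter, and it makes the paths monotone.

## 6. Paths between extreme fractional stable matchings

We return to $FSM(G;C)$ and identify it with the sign polytope $W$ of Theorem 3.4. Let $p,q$ be extreme points, and keep the notation introduced before Theorem 5.2. Let $x\in FSM(G;C)$ be their midpoint, and put $S=\{h:x_h>0\}\subseteq J$. The next two lemmas count the members of $S$ in the free parts.

**Lemma 6.1.** *Each free part of the midpoint contains at least four members of $S$.*

**Proof.** Let $K$ be a free part. The vector $\sigma^K$, extended by zeros, corresponds to a nonzero vector $\xi\in\mathbb R^E$ parallel to $F(x)$. This vector vanishes wherever $x$ does, and $\xi(\delta(v))=0$ for each $v$. Its support therefore has no vertex of degree one and is not a triangle. As $G$ is simple, the support has at least four edges. Each of them has a half in $K\cap S$. □

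**Lemma 6.2.** *The parts in $\mathcal A\cup\mathcal B\cup\mathcal D'$ together contain at most $4\nu$ members of $S$.*

**Proof.** For $h\in S$, the quantities $y_h$ and $z_h$ are affine functions on $F$. Choose a relative interior point of $F$ at which two of the functions $0,1,y_h,z_h$ ($h\in S$) agree only if they agree on all of $F$. The corresponding vector of $FSM(G;C)$ has the same support as $x$. By (7), its intervals $(y_h,z_h)$, $h\in S$, cover almost every $t$ exactly $2\nu$ times. So equally many intervals begin and end at each $t\in(0,1)$.

We can therefore partition $S$ into $2\nu$ chains $h_1,\dots,h_r$ with

$$y_{h_1}=0,\qquad z_{h_i}=y_{h_{i+1}}\quad(1\le i<r),\qquad z_{h_r}=1.$$

These equations hold throughout $F$. Hence $z_{h_1}\le\dots\le z_{h_r}$ on $F$. At the midpoint these numbers are distinct positive multiples of $1/4$, so $r\le4$. The last member $h_r$ lies in no part.

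It suffices to show that no chain has three members in the specified parts. Such a chain would have $r=4$, and $w_{h_1},w_{h_2},w_{h_3}$ would equal $-1/2,0,1/2$ at the midpoint. Thus $w_{h_1}=-u_i$, $w_{h_2}=\pm u_d$ and $w_{h_3}=u_j$ on $F$, with $i,j\in\mathcal A\cup\mathcal B$ and $d\in\mathcal D'$. After exchanging $i$ and $j$ if necessary, we obtain $-u_i\le u_d\le u_j$ on $F$. Evaluation at $p$ gives $j\in\mathcal A$, and evaluation at $q$ gives $i\in\mathcal B$. So $d$ is enclosed, a contradiction. □

Together these estimates bound the length of the path.

**Theorem 6.3.** *Let $G$ be a simple graph, and let the choice functions satisfy (2). Let $p$ and $q$ be extreme points of $FSM(G;C)$, where $q$ maximizes the linear function $c$. Then there is a $c$-monotone path from $p$ to $q$ with at most*

$$\min\{\lfloor\nu\rfloor,\ \beta((p+q)/2)\}$$

*steps. In particular, the diameter of $FSM(G;C)$ is at most $\lfloor\nu\rfloor$.*

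**Proof.** Lemmas 6.1 and 6.2 give $|\mathcal A|+|\mathcal B|+|\mathcal D'|\le\nu$, and Theorem 4.2 gives $\dim F=\beta((p+q)/2)$. Now apply Theorem 5.2. For the diameter, take $c=0$. □

Between stable matchings the bound can be halved. This extends the bound of Eirinakis et al. [10] to nonbipartite graphs and choice functions.

**Corollary 6.4.** *Any two stable matchings are opposite corners of an affine cube of dimension at most $\lfloor\nu/2\rfloor$ that is a face of both $FSM(G;C)$ and $SM(G;C)$.*

**Proof.** Here $p$ and $q$ are $\pm1$ vectors, so $\mathcal A$, $\mathcal B$ and $\mathcal Z$ are empty. By (12), $F=[-1,1]^{\mathcal D}$. The parts that are not free are absent, since $p$ would vanish on them. Thus all corners of $F$ are stable matchings, and $F$ is also a face of $SM(G;C)$. The chains in the proof of Lemma 6.2 now have at most two members, so the parts contain at most $2\nu$ members of $S$. Lemma 6.1 gives $4|\mathcal D|\le2\nu$. □

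The following example attains the bound $\lfloor\nu\rfloor$ with lists of length four.

**Example 2.** Let $k\ge3$. Take $2k$ agents $a_i,b_i$, with indices modulo $k$, whose partners are listed in decreasing order of preference:

$$P(a_i)=a_{i+1},\ b_i,\ b_{i-1},\ a_{i-1},$$

$$P(b_i)=b_{i-1},\ a_i,\ a_{i+1},\ b_{i+1}.$$

Denote the values of $x\in FSM(G;P)$ on $\{a_i,a_{i+1}\}$, $\{b_i,b_{i+1}\}$, $\{a_i,b_i\}$ and $\{b_i,a_{i+1}\}$ by $\alpha_i,\theta_i,\gamma_i$ and $\kappa_i$, respectively. Every agent is the first choice of its own last choice, so (1) forces $x(\delta(v))=1$ for each $v$. That is,

$$\alpha_i+\gamma_i+\kappa_{i-1}+\alpha_{i-1}=1,\qquad \theta_{i-1}+\gamma_i+\kappa_i+\theta_i=1.$$

Inequality (1) for $\{a_i,b_i\}$ reads $\alpha_i+\theta_{i-1}+\gamma_i\ge1$. Comparing it with the two equations gives $\theta_i\ge\kappa_i+\alpha_i$ and $\alpha_i\ge\kappa_i+\theta_i$ for every $i$. Hence

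$$\kappa_i=0,\qquad\theta_i=\alpha_i,\qquad\gamma_i=1-\alpha_i-\alpha_{i-1}.$$

Inequality (1) for $\{b_i,a_{i+1}\}$ now becomes $2(1-\alpha_i)\ge1$. Conversely, every $\alpha\in[0,1/2]^k$ gives a solution of all the constraints. So $FSM(G;P)$ is affinely a $k$-dimensional cube, and its diameter is $k=\nu$.

This settles the diameter question for the polytope of Abeledo and Rothblum.

**Theorem 6.5.** *For each $n\ge6$, the largest diameter of $FSM(G;P)$, over all simple graphs $G$ with $n$ vertices and all strict profiles $P$, is exactly $\lfloor n/2\rfloor$. For every linear objective, this many monotone steps suffice to reach any optimal extreme point from any extreme point.*

**Proof.** For preference lists $\nu\le n/2$, so Theorem 6.3 gives both upper bounds. Example 2 with $k=\lfloor n/2\rfloor$ attains them, after an isolated vertex is added when $n$ is odd. □

## References

[1] H.G. Abeledo, Y. Blum and U.G. Rothblum, Canonical monotone decompositions of fractional stable matchings, Internat. J. Game Theory 25 (1996) 161–176.

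[2] H.G. Abeledo and U.G. Rothblum, Stable matchings and linear inequalities, Discrete Appl. Math. 54 (1994) 1–27.

[3] A. Alkan, A class of multipartner matching markets with a strong lattice structure, Econom. Theory 19 (2002) 737–746.

[4] M. Aprile, A. Cevallos and Y. Faenza, On 2-level polytopes arising in combinatorial settings, SIAM J. Discrete Math. 32 (2018) 1857–1886.

[5] M. Barbato and E. Lancini, The stable marriage polytope is box-totally dual integral, arXiv:2610.12720 (2026).

[6] G. Birkhoff, Rings of sets, Duke Math. J. 3 (1937) 443–454.

[7] A.E. Black, Small shadows of lattice polytopes, in: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2023).

[8] X. Chen, G. Ding, X. Hu and W. Zang, The maximum-weight stable matching problem: duality and efficiency, SIAM J. Discrete Math. 26 (2012) 1346–1360.

[9] A. Del Pia and C. Michini, On the diameter of lattice polytopes, Discrete Comput. Geom. 55 (2016) 681–687.

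[10] P. Eirinakis, D. Magos, I. Mourtos and P. Miliotis, Polyhedral aspects of stable marriage, Math. Oper. Res. 39 (2014) 656–671.

[11] Y. Faenza and X. Zhang, Affinely representable lattices, stable matchings, and choice functions, arXiv:2011.06763 (2020).

[12] T. Feder, A new fixed point approach for stable networks and stable marriages, J. Comput. System Sci. 45 (1992) 233–284.

[13] T. Fleiner, A fixed-point approach to stable matchings and some applications, Math. Oper. Res. 28 (2003) 103–126.

[14] T. Fleiner, The stable roommates problem with choice functions, Algorithmica 58 (2010) 82–101.

[15] D. Gale and L.S. Shapley, College admissions and the stability of marriage, Amer. Math. Monthly 69 (1962) 9–15.

[16] R.W. Irving, An efficient algorithm for the "stable roommates" problem, J. Algorithms 6 (1985) 577–595.

[17] A.V. Karzanov, On a stable partnership problem with integer choice functions, arXiv:2603.24433 (2026).

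[18] C. Michini and A. Sassano, The Hirsch conjecture for the fractional stable set polytope, Math. Programming 147 (2014) 309–330.

[19] G. Ratier, On the stable marriage polytope, Discrete Math. 148 (1996) 141–159.

[20] U.G. Rothblum, Characterization of stable matchings as extreme points of a polytope, Math. Programming 54 (1992) 57–67.

[21] R.P. Stanley, Two poset polytopes, Discrete Comput. Geom. 1 (1986) 9–23.

[22] C.-P. Teo and J. Sethuraman, The geometry of fractional stable matchings and its applications, Math. Oper. Res. 23 (1998) 874–891.

[23] J.H. Vande Vate, Linear programming brings marital bliss, Oper. Res. Lett. 8 (1989) 147–153.
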